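# Approximate Euclidean OPTICS for Every *minPts* with Precision Exponent $d/3+O(1)$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

OPTICS summarizes the density-based clusters of a point set in one diagram. Gan and Tao compute a $\rho$-approximate diagram of $n$ points, in any fixed dimensionality $d$, in $O(n\log n+(1/\rho)^{d/2}n)$ expected time. They assume that the density threshold *minPts* is a constant. This paper removes that assumption and lowers the coefficient of $d$ in the exponent. For every *minPts* between 1 and $n$, our Monte Carlo algorithm gives the same valley guarantee in
$$O\big((1/\rho)^{c}\,(n\log n+(1/\rho)^{d/3}n)\big)$$
expected time, where $c$ is a large absolute constant. For unrestricted *minPts*, the published techniques known to us give exponent $d/2-O(1)$ at best, so the bound is an improvement for all sufficiently large $d$. (For small *minPts*, known closest-pair algorithms already give $d/4+O(1)$.) The main ingredient is a faster way to answer a batch of approximate range counting queries.

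## 1 INTRODUCTION

Density-based clustering [15] calls a point *core* at radius $\epsilon$ if at least *minPts* points lie within distance $\epsilon$ of it. Clusters are formed by linking nearby core points. OPTICS [2] displays the clusters at all radii together: it orders the points and gives each a height, so that clusters appear as valleys.

Gan and Tao [16] defined what it means to preserve these valleys up to a factor $1+\rho$. Their main theorem computes such a diagram in $O(n\log n+(1/\rho)^{d/2}n)$ expected time for constant *minPts*. They use the assumption twice. Their graph has up to $minPts^2$ edges per well-separated pair, and they list the *minPts* nearest neighbors of every point.

A large threshold changes the nature of the problem. With a small threshold the bottleneck is finding close pairs, for which exponent $d/4+O(1)$ is known [4, 12]. With a large one we must *count* the points in about $n$ balls. The radii may be slightly wrong, but the threshold is exact, so a single point can matter. For such counting the known exponent is about $d/2$ [5].

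### 1.1 Our Results

For fixed $d$ and any $1\le minPts\le n$, we compute a $\rho$-approximate OPTICS sequence with probability at least $1-1/n$, within the expected time stated in the abstract (Theorem 4.3). We also obtain the distance from every point to its *minPts*-th nearest neighbor within a factor $1+\rho$.

| Method | *minPts* | Exponent of $1/\rho$ |
|---|---|---|
| Gan and Tao [16] | constant | $d/2$ |
| Exact neighbors [10] with closest pairs [4, 12] | at most $(1/\rho)^{d/4}$ | $d/4+O(1)$ |
| Range counting [5], core distances alone | arbitrary | $d/2\pm O(1)$ |
| **This paper** | **arbitrary** | $d/3+O(1)$ |

The gain is therefore in the worst case over *minPts*, and we do not improve the second row. The result is theoretical: $c$ is not optimized, and the constants depending on $d$ are very large.

The *margin* of a counting query consists of the points that it is free to count or ignore. Three ideas drive the algorithm.

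- **Idea 1: A crowded margin permits sampling.** The sampling error then fits between the smallest and the largest admissible answers.
- **Idea 2: An abruptly empty margin reveals additive structure.** It forces a large Fourier coefficient. Many queries or data points then lie in few cells or near a small sumset, and matrix multiplication handles sumsets.
- **Idea 3: The remaining queries behave like tangent hyperplanes.** We prove that their near-incidences can be covered economically at some scale, although no convexity is assumed.

### 1.2 Paper Organization

Section 2 gives definitions, earlier results and tools. Section 3 develops the counting algorithm, and Section 4 applies it to OPTICS. Section 5 concludes. The longer proofs are in the appendices.

## 2 RELATED WORK

### 2.1 OPTICS and Its $\rho$-Approximation

Let $P$ be a set of $n$ distinct points in $\mathbb R^d$, and let $0<\rho<1$. We use a real RAM with the floor and logarithm operations customary for compressed quadtrees [17]. Constants in $O(\cdot)$ may depend on $d$.

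Let $core(p)$ be the distance from $p$ to its *minPts*-th nearest neighbor, with $p$ counted as the first. The mutual reachability distance [11] is
$$mr(p,q)=\max\{core(p),\,core(q),\,dist(p,q)\}.$$

The following notions are from [16]. Consider an ordering of $P$ in which each point has a height. An *$H$-valley* is a maximal run of at least two consecutive points whose first height exceeds $H$ and whose other heights do not. Its *backbone* consists of its points with $core(p)\le H$. OPTICS produces one such ordering, given *minPts* and a largest radius $\epsilon_{max}$.

**Definition 2.1 ([16]).** An ordering $\Sigma$ with heights is a *$\rho$-approximate OPTICS sequence* if, for all $H\le\epsilon_{max}/(1+\rho)$:

1. two points sharing the backbone of an $H$-valley of the OPTICS sequence also do so in $\Sigma$;
2. two points sharing the backbone of an $H$-valley of $\Sigma$ share the backbone of an $H(1+\rho)$-valley of the OPTICS sequence.

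We need only one property of exact OPTICS.

**Lemma 2.2 ([16, Lemmas A.1 and A.2]).** *For $H\le\epsilon_{max}$, two distinct points share the backbone of an $H$-valley of the OPTICS sequence if and only if they are joined by a chain whose consecutive points have $mr\le H$.*

De Berg, Gunawan and Roeloffzen [13] approximate the related HDBSCAN hierarchy in $O((1/\rho)^{(d-1)/2}n\log n)$ time for constant *minPts*. Wang et al. [22] parallelize the algorithm of [16].

### 2.2 Closest Pairs and Range Counting

Spanning tree problems reduce to bichromatic closest pairs [1], and Section 4 follows that pattern. For approximate closest pairs, Arya and Chan [3] reached exponent $d/3+O(1)$. Arya, da Fonseca and Mount [4] and Chan [12] lowered it to about $d/4$. These algorithms do not count.

Har-Peled and Kumar [18] approximate a $k$-th nearest neighbor distance in $O(\log n+(1/\rho)^{d-1})$ query time. Arya, Malamatos and Mount [5] give a trade-off for approximate spherical range counting. Up to logarithms, it takes $n\gamma^d$ preprocessing time and $(\rho\gamma)^{-(d-1)}$ query time. Balancing these for $n$ queries gives exponent $d(d-1)/(2d-1)$. In high dimensions, Kalavas and Psarros [19] give query bounds that depend on the margin size. For them a crowded margin is the expensive case.

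Several of our steps have ancestors elsewhere. Passing from an avoided inner product value to Fourier bias, and from bias to small sumsets, is familiar from matching vector families [7] and approximate duality [6]. Evaluating over a sumset by matrix multiplication is the baby-step giant-step method [9]. Appendix D uses Minty's parametrization of monotone sets [21], much as in Dudley's approximation of convex bodies [14].

### 2.3 Three Tools

Write $e(z)=\exp(2\pi iz)$.

**Lemma 2.3 (Double large sieve [8]).** *Let $\xi\ge1$. Take two finite families of points in $[-1,1]^D$ with complex weights $\alpha_x$ and $\beta_y$, each family of total absolute weight at most 1. Suppose that every cube of side $1/\xi$ holds absolute weight at most $p$ from the first family and at most $q$ from the second. Then*
$$\Big|\sum_{x,y}\alpha_x\beta_y\,e(\xi\langle x,y\rangle)\Big|=O_D\big(\sqrt{\xi^Dpq}\big).$$

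**Lemma 2.4 (Quantitative Sard theorem [23, 24]).** *Let $f$ be a polynomial of degree at most $k$ on a unit ball of $\mathbb R^D$. Its values at the points where $|\nabla f|\le\zeta$ can be covered by $O_{D,k}(1)$ intervals of length $\zeta$.*

**Lemma 2.5.** *A matrix product with dimensions $m,R,R$, in any order, takes $O(mR^{4/3}+\sqrt m\,R^2)$ arithmetic operations.*

*Proof.* Let $\omega(k)$ be the exponent for dimensions $R^k,R,R$, which does not depend on their order. We have $\omega(1.3)<2.622$ and $\omega(1.4)<2.709$ [20], so convexity gives $\omega(4/3)<8/3$. If $m\ge R^{4/3}$, use $O(m/R^{4/3})$ products of cost $O(R^{8/3})$. Otherwise use $O(R^2/m^{3/2})$ products with dimensions $m,m^{3/4},m^{3/4}$, each of cost $O(m^2)$. □

## 3 GAP COUNTING

### 3.1 Formalization

Set $D=d+2$.

**Definition 3.1.** An instance of *gap counting* has a tolerance $\tau>0$, a multiset $A$ of queries and a multiset $B$ of data vectors. All are vectors in $\mathbb R^D$ of norm at most $1/4$. The queries agree in coordinate $D$, and the data vectors agree in coordinate $D-1$. A *valid answer* for $x\in A$ is a real number between
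$$|\{y\in B:\langle x,y\rangle>\tau\}|\quad\text{and}\quad|\{y\in B:\langle x,y\rangle\ge-\tau\}|.$$
The *margin* of $x$ consists of the $y$ with $|\langle x,y\rangle|\le\tau$.

Consider a score $\langle a,b\rangle+a^*+b^*$, where $a,b\in\mathbb R^d$ and the offsets $a^*,b^*$ are bounded. It takes the above form with $x=(a,a^*,1)/C$ and $y=(b,1,b^*)/C$ for a constant $C$.

Valid answers for disjoint parts of $B$ can be added. We may therefore partition $A\times B$ into *rectangles* $A'\times B'$ and treat them separately.

**Lemma 3.2 (Zooming).** *Let $A'$ and $B'$ lie in cubes of sides $\lambda$ and $\lambda'$, and put $m=|A'|+|B'|$. If $D\lambda\lambda'\le\tau$, the rectangle can be solved in $O(m\log m)$ time. In general it reduces, in the same time, to instances of tolerance $\tau/(C_0\lambda\lambda')$, where $C_0\ge1$ is a constant. Each vector takes part in at most four of them.*

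*Proof.* Fix $\bar x\in A'$ and $\bar y\in B'$. Then
$$\langle x,y\rangle=\langle x-\bar x,y-\bar y\rangle+a^*+b^*,\qquad a^*=\langle x,\bar y\rangle,\quad b^*=\langle\bar x,y-\bar y\rangle.$$
The first term involves only the first $d$ coordinates and has absolute value at most $w=D\lambda\lambda'$. If $w\le\tau$, count the pairs with $a^*+b^*>0$ by sorting.

In general, group the two sides by $\lfloor a^*/w\rfloor$ and $\lfloor b^*/w\rfloor$. Scores are positive when the two indices sum to at least 2, and negative when they sum to at most $-3$. Prefix sums handle these cases. For each other pair of groups, shift the offsets by opposite amounts so that they are $O(w)$. Then divide $x-\bar x$ by $\lambda$, $y-\bar y$ by $\lambda'$, and the offsets by $\lambda\lambda'$. □

Suppose that $X,Y\ge1$ and $XY\ge\tau^{-D}$. Cut $A$ into cells of side $Y^{-1/D}$ and $B$ into cells of side $X^{-1/D}/D$. Lemma 3.2 solves every pair of cells, in total time $O(|A|X+|B|Y)$ up to a logarithm. We call this the *grid method*. By itself it gives exponent $d/2+O(1)$.

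### 3.2 Budgets

Let $\tau_0$ be the tolerance of the input instance, and assume $|A|,|B|\le\tau_0^{-D}$. We may take $\tau_0$ below any constant depending on $d$, since the grid method handles larger values. The notation $O^*(\cdot)$ hides a factor $\tau_0^{-O(1)}$ whose exponent is *independent of $d$*. Every fixed power of $\log(1/\tau_0)$ is $O^*(1)$.

Fix
$$\ell=14D^2,\quad T=5(D+2)\ell^D,\quad U=2T,\quad \delta=1/\lfloor\tau_0^{-1/(DU)}\rfloor,\quad\sigma=\delta^T.$$
Thus $\delta$ is as small as we wish, and $\delta^{-DU}\le1/\tau_0$.

The algorithm is recursive. A *node* is an instance with tolerance $\tau\ge\tau_0$ and two *budgets* $X,Y\ge1$ satisfying
$$X^2Y\ge N,\qquad XY^2\ge N,\qquad\text{where }N=\tau^{-(D+4)}.\tag{1}$$
Its *load* is $W=|A|X+|B|Y$, measured when the node is created. The root has $X=Y=\tau_0^{-d/3-2}$.

A node is a *leaf* if $|B|\le X$, or $|A|\le Y$, or $XY\ge\tau^{-D}\delta^{DU}$. Brute force or the grid method solves a leaf in $O^*(W)$ time. By (1), every other node satisfies
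$$|A|>Y,\quad|B|>X,\quad\tau<\sigma^2,\quad\min(X,Y)>\delta^{-DU}.\tag{2}$$

### 3.3 Compressed Sets and Thin Queries

Fix a non-leaf node. Its *frequencies* are the integers $\xi$ with $\sigma^{-1/5}\le\xi\le N^{1/D}$. All are at most $\tau_0^{-3}$. For a frequency $\xi$, put $L=\xi^D$ and $G=N/L\ge1$. Call $\xi$ *high* if $\max(X,Y)\ge G$, and *low* otherwise. For low $\xi$, (1) gives $\min(X,Y)>\sqrt L$.

For high $\xi$, put $Y_1=\min(Y,G)$ and $X_1=G/Y_1\le X$. Define $R_B\ge1$ by
$$R_B^2=\min\big\{(X/X_1)^{3/2},\ (X/X_1)(Y/Y_1)^{1/2}\big\}.\tag{3}$$
Define $R_A$ in the same way with $X$ and $Y$ exchanged. Below, $R$ means $R_A$ for queries and $R_B$ for data vectors.

**Definition 3.3.** A subset of $A$ or $B$ is *compressed at $\xi$* if one of the following holds.

- $\xi$ is low, and the subset lies in at most $\sqrt L$ cells of the grid of side $1/\xi$.
- $\xi$ is high, and each vector is given as $p+q+r$ with $\|r\|_\infty\le1/\xi$. Here $p$ and $q$ each come from a list of at most $R$ vectors of norm at most 1.

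**Lemma 3.4** (proof in Appendix A). *A rectangle with one side compressed at a high frequency can be solved in $O^*(W)$ time.*

For nonempty $B'\subseteq B$, let $F_{B'}(z)$ be the average of $e(\langle z,y\rangle)$ over $y\in B'$.

**Lemma 3.5** (proof in Appendix B). *For each frequency $\xi$ there are a class of "rich" sets and a randomized procedure* Extract$(S,\xi)$ *with the following properties.*

- *It takes $O^*(|S|)$ time. It either fails or returns a subset of size at least $\xi^{-28}|S|$ that is compressed at $\xi$.*
- *On a rich set it fails with probability at most $\exp(-1/\tau_0)$.*
- *If $A'\subseteq A$ and $B'\subseteq B$ are nonempty and $|F_{B'}(\xi x)|\ge\xi^{-3}/2$ for all $x\in A'$, then $A'$ or $B'$ is rich.*

Call a query $x$ *thin* for $B'$ if at most $\sigma^{3/2}|B'|$ vectors of $B'$ satisfy $|\langle x,y\rangle|\le2\sigma$. Throughout, $\varphi$ is a fixed smooth, even, nonnegative function with integral 1 and support in $[-1,1]$. Its Fourier transform $\hat\varphi$ decays faster than any power.

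**Lemma 3.6.** *Suppose that the margin of $x$ holds at most a $2\tau^2$ fraction of $B'$, and that $|F_{B'}(\xi x)|\le\xi^{-3}$ at every frequency. Then $x$ is thin for $B'$.*

*Proof.* Let $f(z)$ be the average of $\tau^{-1}\varphi((z-\langle x,y\rangle)/\tau)$ over $B'$. Then $f(0)=O(\tau)$. The Fourier series of $f$ on $[-1/2,1/2]$ gives
$$|f'|=O\Big(\sum_{\xi\ge1}\xi\,|\hat\varphi(\tau\xi)|\,|F_{B'}(\xi x)|\Big).$$
The terms with $\xi<\sigma^{-1/5}$ contribute $O(\sigma^{-2/5})$. The frequencies contribute $O(1)$ by hypothesis. The terms with $\xi>\tau^{-1-4/D}$ contribute $O(1)$ by the decay of $\hat\varphi$. The fraction in question is thus at most $\int_{-3\sigma}^{3\sigma}f=O(\sigma\tau+\sigma^{8/5})$, which is below $\sigma^{3/2}$. □

**Lemma 3.7** (proof in Appendix C). *Suppose that every query in $A'$ is thin for $B'$. In $O^*(|A'|+|B'|)$ time we can find $B_1\subseteq B'$ with $|B_1|\ge|B'|/2$, and disjoint rectangles in $A'\times B_1$, as follows.*

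- *Each query receives a valid answer for its pairs in $A'\times B_1$ outside the rectangles.*
- *Each rectangle has an integer type $(u,i,j)$ with $1\le u\le U$, $0\le i,j\le Du$ and $i+j\le(D+8)u$. Both its sides lie in cubes of side $\delta^u$.*
- *Among the rectangles of one type, each query appears in $O(\delta^{-i}\log\frac1\delta)$ and each data vector in $O(\delta^{-j}\log\frac1\delta)$.*

*Without thinness the procedure may report failure, but any output has these properties.*

### 3.4 The Algorithm

**Children.** We create children by applying Lemma 3.2 in two situations.

1. A rectangle has one side compressed at a low frequency $\xi$. Split that side into its cells and zoom with $\lambda\lambda'=1/\xi$. Use budgets $(X/\sqrt L,Y)$ if the data side was split, and $(X,Y/\sqrt L)$ otherwise.
2. A rectangle has type $(u,i,j)$. Zoom with $\lambda\lambda'=\delta^{2u}$ and use budgets $(X\delta^i,Y\delta^j)$.

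The new budgets are at least 1. In the first situation $X^2Y$ and $XY^2$ shrink by at most $L\le\xi^{D+4}$. In the second they shrink by at most $\delta^{-2u(D+4)}$, because $\max(i,j)+i+j\le2u(D+4)$. We multiply both budgets by the constant $C_0^{D+4}$, and the children then satisfy (1).

To *dispatch* a rectangle with a compressed side means to apply Lemma 3.4 if $\xi$ is high, and to create children if $\xi$ is low.

**Classification.** For a query $x$, draw $O^*(1)$ samples from the current $B$. Estimate its margin fraction within $\tau^2/2$ and every $|F_B(\xi x)|$ within $\xi^{-3}/4$. By Hoeffding's inequality, we can make the failure probability at most $\exp(-1/\tau_0)$.

Declare $x$ *dense* if the first estimate is at least $3\tau^2/2$. Otherwise declare it *resonant at $\xi$* for one frequency whose estimate is at least $3\xi^{-3}/4$, if there is one. When the estimates are accurate, a dense query has margin fraction at least $\tau^2$ and a resonant one meets the hypothesis of Lemma 3.5. All other queries are then thin by Lemma 3.6.

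**Processing a non-leaf node.** Each input query owns a *pool* of data vectors set aside for sampling. Pools are stored as references to arrays.

1. **while** $A$ and $B$ are nonempty
2. &emsp;**while** Extract$(B,\xi)$ returns a set $B'$ for some frequency $\xi$: dispatch $A\times B'$ and delete $B'$ from $B$; stop if $B$ is empty
3. &emsp;classify the queries
4. &emsp;add $B$ to the pool of each dense query, and delete these queries from $A$
5. &emsp;for each $\xi$, repeatedly Extract a set $A'$ from the queries resonant at $\xi$, dispatch $A'\times B$ and delete $A'$ from $A$, until none is left
6. &emsp;apply Lemma 3.7 to $A\times B$, create the children, and delete $B_1$ from $B$

Every pair is handled exactly once. All answers outside the pools are valid regardless of the random choices.

**Running Time.** Call a run *good* if all estimates are accurate and Extract never fails on a rich set. In a good run, $B$ is not rich at any frequency after Line 2. Hence Line 5 never fails, by Lemma 3.5, and neither does Line 6.

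Line 6 halves $B$, so there are $O(\log\frac1{\tau_0})$ rounds. There are $O(\xi^{28}\log^2\frac1{\tau_0})$ successful extractions at frequency $\xi$. The work at the node is therefore $O^*(W)$.

An extraction at a low frequency creates children of total load $O(W)$ and tolerance $\xi\tau/C_0$. Over all rounds, Line 6 creates children of total load $O(W\log^2\frac1{\tau_0})$. Since $\sum\xi^{-2}$ converges,
$$\sum_{\text{children}}W'(\tau')^{-30}=O\big(\log^2\tfrac1{\tau_0}\big)\cdot W\tau^{-30}.$$
Every child has $\tau/\delta\le\tau'\le\tau_0^{-3}$. So the depth is $O(DU)=O(1)$, and the total load of all nodes is $O^*((|A|+|B|)\tau_0^{-d/3})$. This also bounds the time of a good run.

We abort a run that exceeds this bound or fails at Line 5 or 6. A run involves $\tau_0^{-O(d)}$ random events, so it is good with probability at least $3/4$.

**Sampling the pools.** Let $\gamma\le1/2$ be the allowed error probability. For a query $x$, give a vector weight 1 if its score exceeds $\tau_0$, weight $1/2$ if it is in the margin, and weight 0 otherwise. The total weight of a pool is the midpoint of its interval of valid answers.

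Draw $O(\tau_0^{-4}\log(|A|/\gamma))$ samples from each nonempty pool. With probability at least $1-\gamma/4$, all mean weights and margin fractions are estimated within $\tau_0^2/8$. Accept the run if every estimated margin fraction is at least $\tau_0^2/2$. Otherwise, or after an abort, start again.

If we accept with accurate estimates, each true margin fraction is at least $3\tau_0^2/8$. Half of this exceeds the sampling error, so the estimated total weights are valid.

Zooming rescales scores and tolerances equally, so it preserves margins. In a good run every nonempty pool therefore has margin fraction at least $\tau_0^2$. Hence each run is accepted with probability at least $1/2$, and the overall error probability is at most $\gamma$.

**Theorem 3.8.** *For fixed $d$, gap counting with tolerance $\tau_0<1$ and $|A|,|B|\le\tau_0^{-D}$ can be solved with error probability at most $\gamma\le1/2$ in expected time*
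$$O^*\big((|A|+|B|)(\tau_0^{-d/3}+\log(1/\gamma))\big).$$

## 4 $\rho$-APPROXIMATE OPTICS

### 4.1 Cells

Put $\rho'=\rho/8$, $h=\lceil\log_2(100\sqrt d/\rho')\rceil$ and $\mathcal R=\{(1+\rho')^i:i\in\mathbb Z\}$. Let $Q$ be a dyadic cell of side $2^j$, and let $3Q$ be the union of $Q$ and its neighbors. The *fine cells* of $Q$, or of $3Q$, are its dyadic subcells of side $2^{j-h}$. The *radii* of $Q$ are the $O(1/\rho)$ members of $\mathcal R\cap(2^{j-1},3\sqrt d\,2^j]$.

We select $O(n)$ *active* cells so that, whenever $2^{j-1}<dist(p,q)\le2^j$ for $p,q\in P$, the cell of side $2^j$ containing $p$ is active. They come from a 4-well-separated pair decomposition, which has $O(n)$ pairs and takes $O(n\log n)$ time [10]. The distances across one pair agree within a factor 2 and exceed the diameters of its two sides. So $O(1)$ cells per pair suffice.

**Lemma 4.1.** *Let $g_m(Q)$ be the number of fine cells of $Q$ with at least $m$ points. Over all dyadic cells, $\sum_Q\max(g_m(Q)-1,0)\le hn/m$.*

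*Proof.* The cells with at least $m$ points form a forest in which at most $n/m$ cells are pairwise disjoint. Give a cell with $k$ children in this forest the excess $\max(k-1,0)$. The excesses sum to at most $n/m$. Now $g_m(Q)-1$ is at most the total excess in the first $h$ levels starting at $Q$, and each cell is counted for at most $h$ choices of $Q$. □

Taking $m=1$, the regions $3Q$ of all active cells contain $O(nh)$ nonempty fine cells in total. A compressed quadtree [17] lists them, with their populations, in $O(n\log n+nh)$ time.

Take a radius $r$ of $Q$ and two families of fine cells in $3Q$. A *ball count* gives each cell $f$ of the first family a number that is

- at least the number of cells of the second family at minimum distance at most $r$ from $f$, and
- at most the number at maximum distance at most $(1+\rho')r$ from $f$.

This is gap counting with $\tau_0=\Theta(\rho)$. Rescale $Q$ to the unit cube, and give cell centers $a,b$ the score $(1+\rho'/2)^2r^2-|a-b|^2$. The score is at least $\rho'/10$ for cells that must be counted, and at most $-\rho'/10$ for cells that must not. Each family has $O(\rho^{-d})$ cells, so Theorem 3.8 applies.

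### 4.2 The Algorithm

**Step 1: Core distances.** For each active $Q$ and each of its radii $r$, run a ball count from the nonempty fine cells of $Q$ to those of $3Q$, weighted by population.

Populations below $2^{hd}$ are handled by $hd$ unweighted counts, one per binary digit. More populous cells are compared directly with every nonempty fine cell of $Q$. For one radius per active cell, these comparisons cost $O(nh)$ in total. Indeed, the first populous fine cell in each of the $3^d$ cells of $3Q$ costs $O(g_1(Q))$. Each further one costs at most $2^{hd}$, and Lemma 4.1 with $m=2^{hd}$ bounds their number.

Let $r(p)$ be the least radius at which a fine cell containing $p$ receives a count of at least *minPts*. One pass down the quadtree finds all $r(p)$. If $minPts=1$, set $r(p)=0$ instead. Then
$$core(p)/(1+\rho')\le r(p)\le(1+\rho')\,core(p).\tag{4}$$
The left inequality follows from the upper bound on ball counts. For the right one, let $2^{j-1}<core(p)\le2^j$. The cell $Q$ of side $2^j$ containing $p$ is active, and $3Q$ contains the ball of radius $core(p)$ around $p$. So the least $r\in\mathcal R$ with $r\ge core(p)$ receives a count of at least *minPts*.

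**Step 2: Graph creation.** Put $w(p,q)=\max\{r(p),r(q),dist(p,q)\}$. The *representative* of a nonempty cell is its point with the least $r(\cdot)$. One pass up the quadtree finds all representatives.

For each active $Q$ of side $2^j$, cut $3Q$ into $O(1)$ dyadic *blocks* of diameter at most $2^{j-1}$. For every two nonempty blocks:

- Add an edge between their representatives.
- For each radius $r$ of $Q$, keep the fine cells whose representatives have $r(\cdot)\le r$, and run a ball count from one block to the other. If some cell receives a positive answer, choose one such cell. Join its representative to the nearest kept representative in the other block.

The graph has $O(n/\rho)$ edges.

**Lemma 4.2.** *If $r\in\mathcal R$ and $w(p,q)\le r$, the graph joins $p$ and $q$ by a path whose edges have $w\le(1+\rho')r$.*

*Proof.* Fix $r$ and use induction on $dist(p,q)$. The case $p=q$ is trivial. Otherwise let $2^{j-1}<dist(p,q)\le2^j$. The two points lie in different blocks of $3Q$ for an active $Q$ of side $2^j$.

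Some edge $(p',q')$ between these blocks has $r(p'),r(q')\le r$ and length at most $(1+\rho')r$. If $r>3\sqrt d\,2^j$, take the edge between the block representatives. Otherwise take the edge created for radius $r$. The pairs $(p,p')$ and $(q,q')$ have $w\le r$ and distance at most $2^{j-1}$, so the induction hypothesis applies to both. □

**Step 3: Ordering.** Give each edge the weight $\tilde w=w/(1+\rho')^3$. As in [16], run Prim's algorithm and list the points in the order reached. The height of a point is the weight of the edge that reached it, and the first point has height $\infty$. Call the result $\Sigma$.

**Correctness.** Since $(1+\rho')^4\le1+\rho$, inequality (4) and Lemma 4.2 give:

- (a) every edge has $mr\le(1+\rho)\tilde w$;
- (b) any two points $p,q$ are joined by a path whose edges have $\tilde w\le mr(p,q)$.

Consider the components formed by the edges with $\tilde w\le H$. Prim's algorithm enters each at a height above $H$, and exhausts it at heights at most $H$ before leaving. The $H$-valleys of $\Sigma$ are thus exactly the components with at least two points.

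Two points sharing an exact backbone at height $H$ have core distances at most $H$. By Lemma 2.2 and (b) they lie in one component, which proves the first condition of Definition 2.1. By (a), two points in one component are joined by a chain with $mr\le(1+\rho)H$. Lemma 2.2 then gives the second condition.

**Running Time.** There are $O(nh/\rho)$ ball counts, of total size $O(nh^2/\rho)$. Run each with error probability a small constant times $\rho/(hn^2)$. The remaining work is $O((n/\rho)(h+\log n))$. Theorem 3.8 now yields our main result.

**Theorem 4.3.** *There is an absolute constant $c$ such that the following holds for every fixed $d$. Given $n$ points in $\mathbb R^d$, any $1\le minPts\le n$, any $\epsilon_{max}$ and any $0<\rho<1$, a $\rho$-approximate OPTICS sequence can be computed with probability at least $1-1/n$ in expected time*
$$O\big((1/\rho)^{c}\,(n\log n+(1/\rho)^{d/3}\,n)\big).$$
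*The hidden constant depends only on $d$. The same run gives all core distances within a factor $1+\rho$.*

## 5 CONCLUSIONS

The valley guarantee of Gan and Tao can be met for every density threshold with exponent $d/3+O(1)$, by a Monte Carlo algorithm in fixed dimensionality. The saving comes from the fact that a counting query is hard only when its margin is nearly empty, and many nearly empty margins force structure. We leave open whether the algorithm can be derandomized, and whether exponent $d/4+O(1)$ is attainable for all thresholds.

## APPENDIX

## A PROOF OF LEMMA 3.4

Suppose first that the data side is compressed, so $y=p+q+r$ and $R=R_B$. Cut the queries into $O(Y_1)$ cells of side $Y_1^{-1/D}$. Cut the remainders $r$ into $O(X_1)$ cells of side $X_1^{-1/D}/(2D\xi)$.

Fix one cell of each kind, with members $\bar x$ and $\bar r$, and let $m$ be the number of queries in the first. Then
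$$\langle x,y\rangle=\langle x,p\rangle+\langle x,q\rangle+\langle x,\bar r\rangle+\langle\bar x,r-\bar r\rangle+\langle x-\bar x,r-\bar r\rangle.$$
The last term is at most $G^{-1/D}/(2\xi)=N^{-1/D}/2\le\tau/2$ in absolute value, and we drop it. Write $[v]$ for the integer nearest to $4v/\tau$. Rounding the other four terms in this way adds an error of at most $\tau/2$. Counting the positive rounded sums therefore gives a valid answer.

Let $z$ be an indeterminate. Let $M_{pq}(z)$ be the sum of $z^{[\langle\bar x,r-\bar r\rangle]}$ over the data vectors $p+q+r$ with $r$ in the fixed cell. The histogram of the rounded sums for $x$ is the Laurent polynomial
$$z^{[\langle x,\bar r\rangle]}\sum_q\Big(\sum_p z^{[\langle x,p\rangle]}M_{pq}(z)\Big)z^{[\langle x,q\rangle]}.$$
All exponents are $O(1/\tau)$. The inner sums for all $x$ and $q$ thus need $O^*(1)$ integer matrix products with dimensions $m,R,R$.

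Apply Lemma 2.5 and sum over the cells using Cauchy–Schwarz. The total cost is
$$O^*\big(X_1|A|R^{4/3}+X_1\sqrt{|A|Y_1}\,R^2+Y_1|B|\big).$$
By (3), the three terms are at most $|A|X$, $X\sqrt{|A|Y}$ and $|B|Y$. Since $|A|>Y$ by (2), the cost is $O^*(W)$.

If the query side is compressed, exchange the roles of the sides in the cutting. For every $(p,q)$ compute $\sum_y z^{[\langle p,y\rangle]+[\langle\bar r,y\rangle]}z^{[\langle q,y\rangle]}$ over the $m$ data vectors of a cell. This is a product with dimensions $R,m,R$. Each query reads its histogram from one entry, shifted by $[\langle r-\bar r,\bar y\rangle]$. The same calculation applies, using $|B|>X$. □

## B PROOF OF LEMMA 3.5

Put $\eta=\xi^{-28}$, and recall that $\xi$ is as large as we wish. *Mass* means fraction of the set under discussion. Under the hypothesis of the third bullet, there are complex numbers $f(x)$ of modulus 1 with
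$$\big|\mathbb E_{x\in A',\,y\in B'}\,f(x)\,e(\xi\langle x,y\rangle)\big|\ge\xi^{-3}/2.\tag{5}$$

**Low frequencies.** Call $S$ rich if its $\lfloor\sqrt L\rfloor$ most populated cells of side $1/\xi$ have mass at least $\eta$. In that case Extract returns their contents.

Suppose that neither set is rich. Removing those cells changes (5) by at most $2\eta$, and each other cell has mass at most $2\eta/\sqrt L$. Lemma 2.3 bounds the rest of (5) by $O(\eta)$, a contradiction.

**High frequencies.** We first show that
$$R_A^2R_B^2\ge L.\tag{6}$$
By symmetry assume $X\ge Y$. Then $X\ge G$ and $R_A^2=\min\{Y^{3/2},Y\sqrt{X/G}\}\ge Y$.

- If $Y<G$, then $R_B^2=XY/G$. The product is at least $XY^2/G\ge L$.
- If $Y\ge G$, then $R_B^2=X\sqrt{Y/G}$. The product is $\min\{XY^2/\sqrt G,\ (XY)^{3/2}/G\}$, which is at least $N/G=L$ by (1).

*The procedure.* Put $J=\lceil\log_2\xi\rceil$. For $0\le j\le J$, cut $[-1/2,1/2)^D$ into level-$j$ cells of side $2^{-j}$. A cell is *crowded* if its mass is at least $1/R$.

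Draw $y$ uniformly from $S$, and then $y'$ uniformly from the part of $S$ in the level-$j$ cell of $y$. Let $\nu_j$ be the law of $y-y'$, restricted to the event that this cell is crowded and not renormalized. In the grid of side $2^{-J}$, call the $\lfloor R\rfloor$ cells of largest $\nu_j$-measure *popular*. Call $S$ rich if, for some $j$, the popular cells have total measure at least $2\eta$.

A trial at level $j$ picks one random pivot $p\in S$ in each crowded cell and subtracts it from the vectors of that cell. It keeps the vectors whose differences fall in the $\lfloor R\rfloor$ most frequent grid cells. The corners of those cells serve as the vectors $q$, so the kept set is compressed.

At a level witnessing richness, the expected kept mass is at least $2\eta$. The kept mass is then at least $\eta$ with probability at least $\eta$. Running $\lceil1/(\eta\tau_0)\rceil$ trials per level proves the first two bullets.

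*The third bullet.* Suppose that neither set is rich. The *class* of a vector is the largest $j\le J$ at which its cell is crowded. Class $J$ has mass $O(\eta)$, because $\nu_J$ is supported on $2^D$ grid cells. For $j<J$, class $j$ has mass at most $2^D/R$ in each level-$j$ cell.

Drop class $J$ from (5) and choose the best pair of remaining classes. We obtain functions $f$ on $A'$ and $g$ on $B'$, each bounded by 1 and supported on one class, with
$$|\mathbb E\,f(x)g(y)e(\xi\langle x,y\rangle)|\ge\theta:=\xi^{-3}/(4J^2).$$

For a function $g$ supported on class $j$, put $\hat g(z)=\mathbb E\,g(y)e(\langle z,y\rangle)$. Draw $y,y'$ at level $j$ as above, and draw $y''$ uniformly and independently. Let $g^\sharp$ be the family of points $y-y'+y''$, each weighted by its probability times $g(y)\overline{g(y')}g(y'')$. The transform of this family is $\hat g(z)$ times the mean, over the cell of $y$, of the squared modulus of the transform conditioned on that cell. By Jensen's inequality,
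$$|\widehat{g^\sharp}(z)|\ge|\hat g(z)|^3.$$

Apply this to $g$, average over $x$ with Jensen's inequality, and choose new phases for $f$ on its class. The bilinear sum between $f$ and $g^\sharp$ then has modulus at least $\theta^3$. Apply it next to $f$, and choose new phases for the weights of $g^\sharp$. The sum between $f^\sharp$ and $g^\sharp$ then has modulus at least $\theta^9$.

Remove from both families the triples in which $y-y'$ lies in a popular cell. This changes the sum by at most $4\eta$.

Now fix a cube of side $1/\xi$. For a triple of nonzero weight to land in it, $y''$ must be a class-$j$ vector within $O(2^{-j})$ of the cube. This has probability $O(1/R)$. Given $y''$, the difference $y-y'$ must lie in one of $O(1)$ unpopular cells, which has probability $O(\eta/R)$. So the cube holds absolute weight $O(\eta/R^2)$.

Lemma 2.3 and (6) give
$$\theta^9\le4\eta+O\Big(\sqrt{L\eta^2/(R_A^2R_B^2)}\Big)=O(\xi^{-28}).$$
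Since $\theta^9=\xi^{-27}/(4J^2)^9$, this is false for large $\xi$. □

## C PROOF OF LEMMA 3.7

For $0\le u\le U$, cut $[-1/2,1/2)^D$ into $\delta^{-Du}$ nested *$u$-cells* of side $\delta^u$. Write $x_u$ for the $u$-cell containing $x$. A *grid vector* is the lowest corner of a $U$-cell, and we use only those of norm at most $1/3$. The following lemma is proved in Appendix D.

**Lemma C.1.** *Let $\delta$ be sufficiently small in terms of $d$. Let $\nu$ be a distribution on pairs of grid vectors with $|\langle x,y\rangle|\le\sigma$. Suppose that, for every $x$ in its support, the second marginal of $\nu$ gives the set $\{y:|\langle x,y\rangle|\le\sigma\}$ probability at most $2\sigma^{3/2}$. Then, with probability at least $1/2$ over $(x,y)\sim\nu$, some $1\le u\le U$ satisfies*
$$\nu(y_u\mid x)\,\nu(x_u\mid y)\ge\delta^{(D+6)u}.\tag{7}$$

Round all vectors to grid vectors. Scores change by $O(\sigma^2)$, which is less than $\sigma$. There are only $O^*(1)$ pairs of grid vectors, so we can afford to enumerate them.

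Let $\mu$ be the distribution of the rounded $B'$. Let $Z$ be the set of occurring rounded pairs with $|\langle x,y\rangle|\le\sigma$. Outside $Z$, the rounded and true scores have the same sign.

**Covering $Z$.** Initially all pairs of $Z$ are uncovered. Let $\deg(y)$ be the number of uncovered pairs at $y$. While the vectors with $\deg(y)>0$ have $\mu$-mass above $1/2$, perform the following round.

Define $\nu$ by drawing $y$ from $\mu$ conditioned on $\deg(y)>0$, and then drawing an uncovered partner $x$ uniformly. Mark as covered all pairs that satisfy (7).

The second marginal of $\nu$ is at most $2\mu$, so thinness gives the hypothesis of Lemma C.1. If a round covers $k(y)$ pairs at $y$, then $\sum\mu(y)k(y)/\deg(y)\ge1/4$. Hence $\sum\mu(y)\ln(1+\deg(y))$ falls by at least $1/8$, and there are $O(\log\frac1\delta)$ rounds. Report failure if this bound is exceeded. At the end, let $B_1$ consist of the data vectors whose rounding has degree 0.

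**Forming rectangles.** For a $u$-cell $\beta$, let $i_u(x,\beta)$ be the least integer $i\ge0$ such that $\nu(\beta\mid x)\ge\delta^i$ in some round, capped at $Du$. For fixed $x$, only $O(\delta^{-i}\log\frac1\delta)$ cells have $i_u(x,\beta)=i$. For $i=Du$ this holds because there are only $\delta^{-Du}$ cells. Define $j_u(y,\alpha)$ symmetrically.

By (7), every covered pair has a scale $u$ with
$$i_u(x,y_u)+j_u(y,x_u)\le(D+8)u.$$
For every pair of $A'\times B_1$ that has such a scale, take the least one. Label the pair with $u$, $x_u$, $y_u$ and all the values $i_v(x,y_v)$ and $j_v(y,x_v)$ for $v\le u$.

Once the two cells are fixed, the $i$-values depend only on $x$ and the $j$-values only on $y$. The pairs with one label therefore form a rectangle, to which we give the type $(u,i_u,j_u)$. There are $O(1)$ possible sequences of values, so the claimed multiplicities follow.

Unlabeled pairs lie outside $Z$. We count the positive ones directly from the rounded vectors and their multiplicities. □

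## D PROOF OF LEMMA C.1

Suppose that the lemma fails along a sequence $\delta\to0$. Write $\lesssim$ for inequality up to a factor $\delta^{-o(1)}$.

**Making the distribution regular.** Keep the pairs that violate (7) at every scale, and discard those with $\nu(x,y)<\delta^{2DU+1}$. Mass at least $1/2-\delta$ remains.

By pigeonholing, there is a subset $E$ of mass $\delta^{o(1)}$ on which each of the finitely many probabilities $\nu(x_i,y_j)$, for $0\le i,j\le U$, varies by at most a factor 2. After passing to a subsequence,
$$\nu(x_i,y_j)=\delta^{h(i,j)+o(1)}\quad\text{on }E$$
for constants $h(i,j)$. From now on, all probabilities are conditioned on $E$.

The variable $(x_i,y_j)$ takes $\lesssim\delta^{-h(i,j)}$ values, each with probability $\lesssim\delta^{h(i,j)}$. So $h(i,j)$ is the limit of its entropy divided by $\log(1/\delta)$, and $h$ obeys the Shannon inequalities. The failure of (7) says that
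$$[h(U,u)-h(U,0)]+[h(u,U)-h(0,U)]\ge(D+6)u.\tag{8}$$

Let $I(u)=h(u,0)+h(0,u)-h(u,u)$ be the limiting mutual information. It satisfies $I(u)\le I(u+1)\le I(u)+2D$. Conditioning reduces entropy, so (8) implies
$$h(u,0)+h(0,u)\ge2I(u)+(D+6)u.\tag{9}$$

Write $k(u)=h(u,0)$. This function is nondecreasing, and $0\le k(u)\le Du$.

**Claim.** *For integers $s\ge1$ and $14Ds\le t\le\ell^D$, we have $k(t+s)\le k(t)+k(s)-6s$.*

The claim gives a contradiction as follows. Let $s\le\ell^{D-1}$. Monotonicity and the claim force $k(s)\ge6s$. Applying the claim at $t=14Ds,(14D+1)s,\dots,(\ell-1)s$ gives
$$k(\ell s)\le14D^2s+\ell\,(k(s)-6s)=\ell\,(k(s)-5s).$$
Thus $k(u)/u$ falls by at least 5 at each step along $u=1,\ell,\dots,\ell^D$. It starts at no more than $D$, so it ends negative, which is impossible.

To prove the claim, set
$$w=t+2s,\qquad\kappa=\delta^w,\qquad\zeta=\delta^{I(w)+2t-8Ds}.$$
Since $w\le2\ell^D$ and $I(w)\le Dw$, we have $\kappa\ge\sigma$ and $\zeta\ge\sigma^{2/5}$.

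**Step 1: High frequencies are negligible.** Let $\Theta(z)=\int_{-\infty}^{z/\sigma}\varphi$. This function is nondecreasing, equals 0 for $z\le-\sigma$, and equals 1 for $z\ge\sigma$. With $y$ drawn from its marginal, define
$$V(x)=\mathbb E_y\big[\Theta(\langle x,y\rangle)\,y\big].$$
By the hypothesis of the lemma, its Jacobian satisfies $|V'(x)|\lesssim\sigma^{-1}\sigma^{3/2}$ at every $x$ in the support. Hence $|V'(x)|\le\zeta$ there.

For $|z|\le1/2$,
$$\Theta(z)=\tfrac12+z+\sum_{\xi\ne0}\frac{\hat\varphi(\sigma\xi)}{2\pi i\xi}\,e(\xi z).$$
Write $V=V_0+V_1$, where $V_1$ collects the terms with $|\xi|\ge\delta^{-(t-1)}$. Each entry of $V_1$ and $V_1'$ is bounded by a sum of terms $|\hat\varphi(\sigma\xi)|\,|\mathbb E_y\,g(y)e(\xi\langle x,y\rangle)|$, where $g$ is a monomial of degree at most 2.

Let $\delta^{-u}\le|\xi|<\delta^{-u-1}$ with $t-1\le u<U$. By Lemma 2.3 and (9), the mean of such a term over $x$ is
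$$\lesssim\delta^{(h(u,0)+h(0,u)-D(u+1))/2}\le\delta^{I(u)+3u-D/2}.$$
There are at most $2\delta^{-u-1}$ such $\xi$, and $I(u)\ge I(w)-2D(2s+1)$. So these terms sum to
$$\lesssim\delta^{I(w)+2t-4Ds-5D/2-3}\le\delta\zeta,$$
using $D\ge3$. The terms with $|\xi|\ge\delta^{-U}=\sigma^{-2}$ sum to $O(\sigma)$, by the decay of $\hat\varphi$.

Call $x$ in the support *tame* if $|V_1(x)|\le\zeta$ and $|V_1'(x)|\le\zeta$. By Markov's inequality, $x$ is tame with probability $1-o(1)$.

**Step 2: $V$ is nearly constant on few classes.** For $m\ge1$, the derivatives of $V_0$ of order $m$ are $O(\delta^{-(t-1)m})$. On a $t$-cell, its Taylor polynomial $\Pi$ of degree $T$ therefore approximates both $V_0$ and $V_0'$ within $O(\delta^{T+1-t})$, which is at most $\zeta$.

At the tame points of the cell we get $|V-\Pi|=O(\zeta)$ and $|\Pi'|=O(\zeta)$. Apply Lemma 2.4 to each coordinate of $\Pi$. The tame points of each $t$-cell split into $O(1)$ *classes*, on each of which $V$ varies by $O(\zeta)$.

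**Step 3: A class is rarely on both sides of $y$.** For $x,x'$ in one class,
$$\mathbb E_y\big[(\Theta(\langle x,y\rangle)-\Theta(\langle x',y\rangle))\,\langle x-x',y\rangle\big]=\langle V(x)-V(x'),x-x'\rangle=O(\zeta).$$
The integrand is nonnegative. So the vectors $y$ with $\langle x,y\rangle\ge\kappa$ and $\langle x',y\rangle\le-\kappa$ have probability $O(\zeta/\kappa)$.

Say that a class *straddles* $y$ if it has members $x,x'$ with $\langle x,y\rangle\ge D\kappa$ and $\langle x',y\rangle\le-D\kappa$. Choose one member of the class in each of the at most $\delta^{-2Ds}$ $w$-cells that it meets. Moving both vectors within their $w$-cells changes a score by at most $2\sqrt D\kappa/3$.

Hence, if the class straddles $y$, two chosen members have scores at least $\kappa$ and at most $-\kappa$ against every grid vector in $y_w$. The $w$-cells containing a vector straddled by the class thus have total probability $O(\delta^{-4Ds}\zeta/\kappa)$.

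Ignore the cells $y_w$ of probability below $\delta^{h(0,w)+1}$, which together have probability $o(1)$. Each class then straddles vectors in $O(\delta^{-4Ds-h(0,w)-1}\zeta/\kappa)$ cells.

There are $\lesssim\delta^{-h(w,0)}$ cells $x_w$, each meeting $O(1)$ classes. Each value of $(x_w,y_w)$ has probability $\lesssim\delta^{h(w,w)}$. Apart from the ignored cells, the probability that the class of $x$ straddles $y$ is therefore
$$\lesssim\delta^{-I(w)-4Ds-1}\,\zeta/\kappa=\delta^{\,t-12Ds-2s-1}\le\delta.$$

**Step 4: Counting the remaining pairs.** With probability $1-o(1)$, $x$ is tame and its class does not straddle $y$. Fix a class. Consider first those of its remaining pairs for which $y$ has score above $-D\kappa$ against the whole class. Any two such pairs satisfy
$$\langle x-x',y-y'\rangle\le2\sigma+2D\kappa=O(\delta^{t+2s}).$$
Put $\tilde x=(x-\bar x)/\delta^t$, where $\bar x$ is a fixed member of the class. Then
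$$|\tilde x-\tilde x'|^2+|y-y'|^2\le|(\tilde x-y)-(\tilde x'-y')|^2+O(\delta^{2s}).$$
So the grid cube of side $\delta^s$ containing the bounded vector $\tilde x-y$ determines $(x_{t+s},y_s)$ up to $O(1)$ choices.

In the other remaining pairs, $y$ has score below $D\kappa$ against the whole class. The same argument applies to them with $\tilde x+y$.

Thus, on an event of probability $1-o(1)$, the variable $(x_{t+s},y_s)$ takes $\lesssim\delta^{-k(t)-Ds}$ values. This gives
$$h(t+s,s)\le k(t)+Ds.$$
On the other hand, the Shannon inequalities and (8) give
$$h(t+s,s)-k(t+s)\ \ge\ h(U,s)-h(U,0)\ \ge\ (D+6)s-k(s).$$
These two inequalities prove the claim, and with it the lemma. □
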